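# The exact error of piecewise linear controls near the switching set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear-quadratic control problem with box constraints on a cube of dimension $d\le3$. Only the control is discretized, by continuous linear or multilinear elements on a uniform grid. We assume that the adjoint state is sufficiently smooth and crosses the switching levels transversally in the interior, and that the adjoint of the solution operator maps into $L^\infty$. Near the switching set we determine the discrete control up to $O(h^2)$, through a Wiener–Hopf factorization of the mass matrix. The discrete active set exceeds the true one by an explicit, direction-dependent distance of order $h$. If $d\ge2$ and almost no normal of the switching set is rational, the squared control error and the error of the optimal value equal $h^3$ times explicit surface integrals, up to $o(h^3)$. For $d=1$ the constants are explicit periodic functions of the grid position. They account for an oscillation observed numerically by Rösch.

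**Keywords:** Control constraints, piecewise linear controls, asymptotic error expansion, active set, Wiener–Hopf factorization.

**AMS subject classification:** 49N10, 49M25, 65K15, 47B35

## 1 Introduction

Let $\Omega=(0,T)^d$ with $d\in\{1,2,3\}$, let $U=L^2(\Omega)$, and let $S$ be a bounded linear operator from $U$ to a Hilbert space $Y$. Given $y_d\in Y$, $\nu>0$ and $a<b$, we compare the solution $\bar u$ of

$$(P)\qquad \min\ J(u)=\tfrac12\|Su-y_d\|_Y^2+\tfrac\nu2\|u\|_U^2,\qquad u\in C=\{u\in U:\ a\le u\le b\},$$

with the solution $u_h$ of

$$(P_h)\qquad \min\ J(u),\qquad u\in C_h=C\cap U_h .$$

Here $U_h$ is a space of continuous linear or multilinear finite elements.

Piecewise constant controls converge with order $h$, see [7] and [1]. For piecewise linear controls and $d=1$, Rösch [12] proved $\|\bar u-u_h\|_U\le ch^{3/2}$. This order was later obtained for further problems in [2] and [3], and Meyer and Rösch [11] proved order $h$ in the maximum norm. Order $h^2$ is reached by changing the approximation, through post-processing [10], variational discretization [9] or mass lumping [13]. To our knowledge, neither the leading term of $u_h-\bar u$ nor the first-order displacement of the discrete active set has been determined.

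Our question comes from Test 2 of [12]. There the scaled error does not settle under refinement, but jumps between $0.26$ and $0.55$. Which function produces these numbers, and what takes its place in higher dimensions?

The mass matrix couples neighbouring nodes with positive weights, so $u_h$ obeys neither a pointwise projection formula nor a maximum principle. Near the switching set one meets an infinite complementarity problem, which is not periodic if the normal is irrational. We solve this problem exactly, for every normal. For multilinear elements the consequences are particularly simple. Under the assumptions of Section 2, the active nodes extend beyond the switching set $\Gamma$ by the distance

$$\frac{3-\sqrt3}{6}\,h\sum_i|\mathbf n_i|+O(h^2),$$

where $\mathbf n$ is the unit normal. If $d\ge 2$ and almost no normal is rational, then, with the adjoint state $\bar p$,

$$J(u_h)-J(\bar u)=\frac{h^3}{72\sqrt3\,\nu}\int_\Gamma|\nabla\bar p|^2\sum_i|\mathbf n_i|^3\,dA+o(h^3).$$

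The factorization that we use is the classical one from random walk theory [15]. It is known to produce boundary shifts for discretely observed diffusions, see [4], [14] and [8]. In those problems the required signs come from the probabilistic setting. Here they need a proof, and in high dimensions they fail. Our locality estimate is a nonlinear version of the known exponential decay of the $L^2$-projection [5], [6]. The use of Chebyshev polynomials is also borrowed from that theory, and the comparison of consistent and lumped mass matrices from [12].

We now specify $U_h$. Let $h=T/n$ and $x_j=hj$ for $j\in\{0,\dots,n\}^d$. The space is spanned by $e_j(x)=e(x/h-j)$, where

$$\text{(P1)}\quad e(y)=(1-|y|_*)^+\qquad\text{or}\qquad\text{(Q1)}\quad e(y)=\prod_i(1-|y_i|)^+ .$$

Here $t^\pm=\max(\pm t,0)$ and $|y|_*=\max(0,y_1,\dots,y_d)-\min(0,y_1,\dots,y_d)$. Thus (P1) is the linear element on the standard subdivision of each cube into $d!$ simplices. In both cases $e$ is even and nonnegative, has integral one, and reproduces affine functions.

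Section 2 states the results. Section 3 solves the half-space problem and provides a stability estimate. The theorems are proved in Section 4 and compared with the computations of [12] in Section 5. Throughout, $c$ and $\varepsilon$ denote positive generic constants independent of $h$.

## 2 Optimality conditions and error expansions

Put $\bar p=S^*(S\bar u-y_d)$ and $p_h=S^*(Su_h-y_d)$, and let $f=-\bar p/\nu$ and $f_h=-p_h/\nu$. We write $\Pi$ for the pointwise projection onto $[a,b]$ and $\Pi_h$ for the $L^2$-projection onto $C_h$. The variational inequalities in [12, Lemma 1] take the following form.

**Lemma 1** *We have $\bar u=\Pi f$ and $u_h=\Pi_hf_h$.*

**Assumption (A):** $f\in H^2(\Omega)$, and the switching set $\Gamma=\{x\in\bar\Omega: f(x)\in\{a,b\}\}$ lies in $\Omega$. Moreover, $f$ is $C^2$ near $\Gamma$, and $\nabla f\ne0$ on $\Gamma$.

**Assumption (B):** $S^*$ is bounded from $Y$ to $L^\infty(\Omega)$.

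**Assumption (C):** The points of $\Gamma$ whose normal is parallel to a vector of $\mathbb Z^d$ form a set of surface measure zero.

Assumption (B) holds, for instance, for distributed control of the Poisson equation with $Y=L^2(\Omega)$. Assumption (C) is used only in Theorem 2. It holds if the Gauss curvature of $\Gamma$ is nonzero almost everywhere, since the normal is locally injective where the curvature is nonzero. In particular, it holds for analytic $\Gamma$.

Let $G=((e_j,e_k)_U)$ be the mass matrix and $D=\operatorname{diag}((1,e_j)_U)$ its lumped version. The element matrices give (see [16])

$$m_0D\le G\le D, \tag{2.1}$$

with $m_0=1/(d+2)$ for (P1) and $m_0=3^{-d}$ for (Q1). Define $g_k$, $m$ and $\ell_k$ by

$$g_k=\int e(y)e(y-k)\,dy,\qquad m(\vartheta)=\sum_{k\in\mathbb Z^d} g_k\cos(k\cdot\vartheta),\qquad \log m(\vartheta)=\sum_{k\in\mathbb Z^d}\ell_k\cos(k\cdot\vartheta),$$

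with $\ell_{-k}=\ell_k$. The same element estimates give $m_0\le m\le1$. Hence the $\ell_k$ decay exponentially, and $\sum\ell_k=\log m(0)=0$. For $\xi\in\mathbb R^d$ set

$$\sigma(\xi)=\frac12\sum_k\ell_k|\xi\cdot k|,\qquad \gamma(\xi)=\frac1{12}\sum_k\ell_k|\xi\cdot k|^3. \tag{2.2}$$

We also need two finite signed measures on $\mathbb R$,

$$\eta_\xi=\frac12\sum_k\ell_k\,\delta_{|\xi\cdot k|},\qquad \omega_\xi=\delta_{\sigma(\xi)}*\exp_*(-\eta_\xi),$$

where $\exp_*$ is the exponential series with respect to convolution. Finally, let

$$W(s,\xi)=\int(s-t)^+d\omega_\xi(t),\qquad \beta(\xi)=-\frac16\iint|t+\xi\cdot y|^3e(y)\,dy\,d\omega_\xi(t). \tag{2.3}$$

We shall see that $\sigma(\xi)>0$ and $\gamma(\xi)\ge\beta(\xi)>0$ for $\xi\ne0$.

To treat both bounds together, put

$$\psi=\min(f-a,\ b-f),\qquad z_j=\min\big(u_h(x_j)-a,\ b-u_h(x_j)\big).$$

The control $\bar u$ is active where $\psi\le0$, and $u_h$ is active at $x_j$ when $z_j=0$.

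**Theorem 1** *Let (A) and (B) hold. There are a neighbourhood $N$ of $\Gamma$ and a constant $c$ such that, for small $h$ and all $x_j\in N$,*

$$\big|z_j-W\big(\psi(x_j),h\nabla\psi(x_j)\big)\big|\le ch^2, \tag{2.4}$$

$$\begin{aligned} z_j=0\quad&\text{if}\quad\psi(x_j)\le h\,\sigma(\nabla\psi(x_j))-ch^2,\\ z_j>0\quad&\text{if}\quad\psi(x_j)\ge h\,\sigma(\nabla\psi(x_j))+ch^2.\end{aligned} \tag{2.5}$$

*Outside $N$, $z_j=0$ if and only if $\psi(x_j)<0$. In particular, every node that is active for $\bar u$ is active for $u_h$.*

**Theorem 2** *Let $d\in\{2,3\}$ and let (A), (B) and (C) hold. Then, as $h\to0$,*

$$h^{-3}\|u_h-\bar u\|_U^2\ \to\ \int_\Gamma|\nabla f|^2\beta(\mathbf n)\,dA, \tag{2.6}$$

$$h^{-3}\big(J(u_h)-J(\bar u)\big)\ \to\ \frac\nu2\int_\Gamma|\nabla f|^2\gamma(\mathbf n)\,dA, \tag{2.7}$$

$$h^{d-1}\,\#\{j:\ z_j=0,\ \psi(x_j)>0\}\ \to\ \int_\Gamma\sigma(\mathbf n)\,dA. \tag{2.8}$$

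One consequence of (2.7) is that extrapolation works despite the unresolved kink: $\frac17(8J(u_{h/2})-J(u_h))=J(\bar u)+o(h^3)$.

For $d=1$ there is no averaging along $\Gamma$. Put $\sigma_1=(3-\sqrt3)/6$. For $\alpha\in\Gamma$, let $\theta_\alpha\in[-\sigma_1,1-\sigma_1)$ be the number for which $\alpha-\operatorname{sign}(\psi'(\alpha))\,\theta_\alpha h$ is a node. Define

$$\Psi_J(\theta)=\frac{\theta^2}{2\sqrt3}-\frac{\theta^3}3,\qquad \Psi(\theta)=\Psi_J(\theta)-\frac{(\theta^+)^3}3\big(1-(3-\sqrt3)\theta\big).$$

**Theorem 3** *Let $d=1$ and let (A) and (B) hold. Then*

$$\|u_h-\bar u\|_U^2=h^3\sum_{\alpha\in\Gamma}f'(\alpha)^2\,\Psi(\theta_\alpha)+O(h^4),$$

$$J(u_h)-J(\bar u)=\frac\nu2h^3\sum_{\alpha\in\Gamma}f'(\alpha)^2\,\Psi_J(\theta_\alpha)+O(h^4).$$

## 3 Auxiliary results

The signs in the half-space problem will follow from one numerical inequality.

**Lemma 2** *For both elements and $d\le3$ we have $\sum_{k\ne0}|\ell_k|<3.1<\pi$.*

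*Proof:* Let $q=2-\sqrt3$. For (Q1), which includes $d=1$,

$$m(\vartheta)=\prod_i\frac{2+\cos\vartheta_i}3=\prod_i\frac{|1+q\exp(\mathrm i\vartheta_i)|^2}{(1+q)^2}.$$

For $k\neq0$, therefore, $\ell_k=(-1)^{l-1}q^l/l$ if $k$ lies on a coordinate axis with $|k|=l$, and $\ell_k=0$ otherwise. The sum equals $-2d\log(1-q)<1.9$.

Now consider (P1) with $d\in\{2,3\}$. Put

$$X=\frac{2(d+2)m-(d+3)}{d+1}\in[-1,1],\qquad \kappa=\frac{\sqrt{d+2}-1}{\sqrt{d+2}+1}<0.382 .$$

Then $m$ is a constant multiple of $1+2\kappa X+\kappa^2$. With the Chebyshev polynomials $T_l$, this gives

$$\log m=\text{const}+2\sum_{l\ge1}(-1)^{l-1}\frac{\kappa^l}{l}\,T_l(X).$$

Let $\|\cdot\|'$ be the sum of the moduli of the nonconstant Fourier coefficients. We have $g_k\ge0$, $\sum g_k=1$ and $g_0=2/(d+2)$. So the constant coefficient of $X$ has modulus at most $1/2$, and $\|X\|'=2d/(d+1)\le3/2$. It follows that

$$\|T_2(X)\|'=2\|X^2\|'\le 2\big(\tfrac32+\tfrac94\big)=\tfrac{15}2 .$$

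The frequencies of $T_l(X)$ satisfy $|k|_*\le l$. There are $(l+1)^{d+1}-l^{d+1}\le(l+1)^4-l^4$ of them. Since $|T_l(X)|\le1$, Parseval's identity yields $\|T_l(X)\|'\le((l+1)^4-l^4)^{1/2}$. Hence

$$\sum_{k\neq0}|\ell_k|\le3\kappa+\frac{15}2\kappa^2+\sum_{l\ge3}2\kappa^l\Big(4l+6+\frac4l+\frac1{l^2}\Big)^{1/2}.$$

The first term of the last series is below $0.492$, and the ratio of consecutive terms is below $0.42$. The total is less than $1.146+1.095+0.492/0.58<3.1$. □

**Remark 1** For (Q1), the coefficients just computed give

$$\sigma(\xi)=\frac q{1+q}\sum_i|\xi_i|=\sigma_1\sum_i|\xi_i|,\qquad \gamma(\xi)=\frac{q(1-q)}{6(1+q)^3}\sum_i|\xi_i|^3=\frac1{36\sqrt3}\sum_i|\xi_i|^3 .$$

These are the formulas used in the introduction.

Next we show that the nodal values $W(s+\xi\cdot k,\xi)$ satisfy the optimality system for the projection of the affine function $s+\xi\cdot y$ onto the nonnegative finite element functions on $\mathbb Z^d$. The multiplier at the origin is

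$$\Lambda(s,\xi)=\sum_kg_kW(s+\xi\cdot k,\xi)-s .$$

**Lemma 3** *(i) We have $W(s,\xi)=0$ for $s\le\sigma(\xi)$ and $\Lambda(s,\xi)=0$ for $s\ge\sigma(\xi)$. Moreover,*

$$W(s,\xi)\ge\varepsilon\,(s-\sigma(\xi))^+,\qquad\Lambda(s,\xi)\ge\varepsilon\,(\sigma(\xi)-s)^+. \tag{3.1}$$

*(ii) We have $\sigma(\xi)>0$ for $\xi\ne0$. The function $W$ is Lipschitz continuous on $\mathbb R^{1+d}$, positively homogeneous of degree one, and even in $\xi$. Uniformly for bounded $\xi$,*

$$|W(s,\xi)-s^+|\le c\exp(-\varepsilon|s|). \tag{3.2}$$

*Proof:* We fix $\xi$, omit it from the notation, and write $\hat\mu(\tau)=\int\exp(-\mathrm i\tau t)\,d\mu(t)$. The measures $\mu_\pm=\exp_*(\pm\eta)$ are supported in $[0,\infty)$. They have mass one and first moments $\pm\sigma$. They also have an exponential moment, uniformly for bounded $\xi$, because the $\ell_k$ decay exponentially. Since $2\operatorname{Re}\hat\eta(\tau)=\log m(\tau\xi)$, we have

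$$|\hat\mu_\pm(\tau)|^2=m(\tau\xi)^{\pm1},\qquad \sum_kg_k\delta_{\xi\cdot k}=\mu_+*\check\mu_+ , \tag{3.3}$$

where $\check\mu_+$ is the reflection of $\mu_+$.

Put $V_\pm(s)=\int(s-t)^+d\mu_\pm(t)$. Both functions vanish for $s\le0$, and $W(s)=V_-(s-\sigma)$. From (3.3) and $\mu_+*\mu_-=\delta_0$ we get

$$\Lambda(s)=\int(s-\sigma+t)^+d\mu_+(t)-s=\int(\sigma-s-t)^+d\mu_+(t)=V_+(\sigma-s).$$

For (i), it remains to show that $V_\pm(s)\ge\varepsilon s$ for $s>0$. On the support of $\mu_\pm$ we may replace $(s-t)^+$ by $(s-|t|)^+$, whose Fourier transform is Fejér's kernel. Thus

$$V_\pm(s)=\frac1\pi\int_{\mathbb R}\frac{1-\cos s\tau}{\tau^2}\operatorname{Re}\hat\mu_\pm(\tau)\,d\tau,\qquad s=\frac1\pi\int_{\mathbb R}\frac{1-\cos s\tau}{\tau^2}\,d\tau. \tag{3.4}$$

By Lemma 2, $|\operatorname{Im}\hat\eta|\le\frac12\sum_{k\ne0}|\ell_k|<1.55<\pi/2$. Since $\hat\mu_\pm=\exp(\pm\hat\eta)$, (3.3) gives $\operatorname{Re}\hat\mu_\pm\ge\sqrt{m_0}\cos1.55>0$. This proves (i).

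The second identity in (3.4) and $\sum\ell_k=0$ give

$$\sigma(\xi)=-\frac1{2\pi}\int_{\mathbb R}\frac{\log m(\tau\xi)}{\tau^2}\,d\tau ,$$

which is positive for $\xi\ne0$. Expanding $\exp_*$, we find

$$W(s,\xi)=\sum_{l\ge0}\frac{(-1/2)^l}{l!}\sum_{k_1,\dots,k_l}\ell_{k_1}\cdots\ell_{k_l}\Big(s-\sigma(\xi)-\sum_{i=1}^l|\xi\cdot k_i|\Big)^+ .$$

This shows homogeneity and evenness. The Lipschitz constants of the terms are summable because $\sum|\ell_k|(1+|k|)<\infty$. Finally, $\omega$ has mass one and first moment zero, so $W(s)-s=\int(t-s)^+d\omega(t)$. This gives (3.2) for $s\ge0$. For $s<0$ we have $W(s)=0$. □

**Remark 2** Some restriction on $d$ is necessary. For (Q1) and $\xi=(1,\dots,1)$ one finds $V_-(2)=(1+q)^d(2-dq)$. This is negative for $d\ge8$, so $W$ is then not an admissible profile.

To measure the error of the profile, put

$$L(y)=s+\xi\cdot y,\qquad w(y)=\sum_kW(L(k),\xi)\,e(y-k), \tag{3.5}$$

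$$F_1(s,\xi)=\int(w-L^+)^2e\,dy,\qquad F_2(s,\xi)=2\int L^-w\,e\,dy .$$

For $y\in\operatorname{supp}e$ and bounded $\xi$, Lemma 3 shows that $w-L^+$ is Lipschitz in $(s,\xi)$ and bounded by $c\exp(-\varepsilon|s|)$. Also, $F_2$ vanishes for large $|s|$. Consequently $0\le F_i\le c\exp(-\varepsilon|s|)$ and

$$|F_i(s,\xi)-F_i(s',\xi')|\le c\big(\exp(-\varepsilon|s|)+\exp(-\varepsilon|s'|)\big)\big(|s-s'|+|\xi-\xi'|\big). \tag{3.6}$$

Both $F_i$ are even in $\xi$ and positively homogeneous of degree two.

**Lemma 4** *We have $\int F_1\,ds=\beta(\xi)$ and $\int(F_1+F_2)\,ds=\gamma(\xi)$. Moreover, $\gamma(\xi)\ge\beta(\xi)>0$ for $\xi\ne0$.*

*Proof:* Let $\rho$ be the image of $e(y)\,dy$ under $y\mapsto\xi\cdot y$, and let $\lambda=\rho*\omega$. For fixed $y$, the second derivative of $w-L^+$ with respect to $s$ is a measure. Its Fourier transform has modulus $|\hat\omega(\tau)P(y)-1|$, where

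$$P(y)=\sum_ke(y-k)\exp\big(-\mathrm i\tau\,\xi\cdot(y-k)\big).$$

The function $P$ is $\mathbb Z^d$-periodic, and the translates of $e$ sum to one. Hence $\int Pe\,dy=\hat\rho(\tau)$ and $\int|P|^2e\,dy=m(\tau\xi)$. By (3.3), $|\hat\omega(\tau)|^2m(\tau\xi)=1$. Plancherel's theorem therefore gives

$$\int F_1\,ds=\frac1\pi\int_{\mathbb R}\frac{1-\operatorname{Re}\hat\lambda(\tau)}{\tau^4}\,d\tau .$$

The left side is finite, which forces $\int t^2d\lambda=0$. Integrating the second identity in (3.4) twice, we obtain

$$\frac1\pi\int_{\mathbb R}\frac{\cos\tau t-1+\tau^2t^2/2}{\tau^4}\,d\tau=\frac{|t|^3}6 .$$

Thus $\int F_1\,ds=-\frac16\int|t|^3d\lambda=\beta(\xi)$.

In the $k$-th term of $\int F_2\,ds$, replace $(s,y)$ by $(s-\xi\cdot k,\ y+k)$. Summing over $k$ yields

$$\int F_2\,ds=2\iint W(s)(s+t')^-\,d\rho(t')\,ds=\frac13\int(t^-)^3d\lambda(t).$$

It follows that $\int(F_1+F_2)\,ds=-\frac16\int t^3d\lambda$. The measure $\lambda$ has mass one and first moment zero, so its third moment is its third cumulant. Near $\tau=0$ we have $\log\hat\lambda=\log\hat\rho-\mathrm i\tau\sigma-\hat\eta$, and $\rho$ is even. Hence $\int t^3d\lambda=-\int t^3d\eta=-6\gamma(\xi)$.

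Finally, $F_1>0$ whenever the hyperplane $L=0$ cuts the interior of a cell in $\operatorname{supp}e$, because $w$ is a polynomial on that cell. □

The last lemma of this section turns small residuals into small errors, locally. Write $\langle\varphi\rangle_j=(\varphi,e_j)_U/D_{jj}$. For $v\in U_h$ with nodal values $v_j$, put

$$r_j(v,\varphi)=v_j-\Pi\big(v_j+\langle\varphi-v\rangle_j\big).$$

The variational inequality for $\Pi_h\varphi$ says precisely that all $r_j(\Pi_h\varphi,\varphi)$ vanish.

**Lemma 5** *For $v\in U_h$, $\varphi\in U$ and every node $x_i$,*

$$|(v-\Pi_h\varphi)(x_i)|\le c\sum_j\exp(-\varepsilon|i-j|)\,|r_j(v,\varphi)|. \tag{3.7}$$

*In particular, $\|\Pi_h\varphi-\Pi_h\tilde\varphi\|_\infty\le c\|\varphi-\tilde\varphi\|_\infty$.*

*Proof:* Let $\zeta$ be the nodal vector of $v-\Pi_h\varphi$, and let $B=I-D^{-1}G$. Since $\Pi$ is nonexpansive, $|\zeta_j|\le|r_j|+|(B\zeta)_j|$.

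We use the norm $\|\zeta\|_D=(\zeta^TD\zeta)^{1/2}$. By (2.1), $\|B\|_D\le1-m_0$ and $\|D^{-1}G\|_D\le1$. Let $E$ be the diagonal matrix with entries $E_{jj}=(1+m_0/2)^{-|i-j|_\infty}$. The entries of $EBE^{-1}-B$ are bounded in modulus by those of the nonnegative matrix $\frac{m_0}2D^{-1}G$. Hence $\|EBE^{-1}\|_D\le1-m_0/2$, and so

$$\|E\zeta\|_D\le\frac2{m_0}\|Er\|_D .$$

All $D_{jj}$ are comparable to $h^d$, which gives (3.7). For the last assertion take $v=\Pi_h\tilde\varphi$. Then $|r_j(v,\varphi)|\le\|\varphi-\tilde\varphi\|_\infty$. □

## 4 Proof of the expansions

Assume (A) and (B), and let $h$ be small. Put $N_i=\{|\psi|<i\delta\}$ for $i=1,\dots,4$. We choose $\delta<(b-a)/16$ so small that $\bar N_4\subset\Omega$ and that $\psi$ is $C^2$ with nonvanishing gradient near $\bar N_4$. The set $N_4$ has one part near the level $a$ and one near the level $b$. We write out local arguments for the first part. The second is symmetric.

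At nodes in $N_4$, let $s_j=\psi(x_j)/h$ and $\xi_j=\nabla\psi(x_j)$. Since $\nabla\psi\ne0$, at most $c(1+t)h^{1-d}$ of these nodes satisfy $|s_j|\le t$. In particular,

$$\sum_{x_j\in N_4}\exp(-\varepsilon|s_j|)\le ch^{1-d}. \tag{4.1}$$

We define a comparison function $v\in U_h$ by

$$v_j=\begin{cases}a+hW(s_j,\xi_j)&\text{in }N_4\text{ near the level }a,\\ b-hW(s_j,\xi_j)&\text{in }N_4\text{ near the level }b,\\ \bar u(x_j)&\text{outside }N_4.\end{cases}$$

Let $x_j\in N_3$ and $x=x_j+hy$ with $y\in\operatorname{supp}e$. Taylor's formula and Lemma 3(ii) give

$$\psi(x)=hL(y)+O(h^2),\qquad v(x)-a=hw(y)+O(h^2), \tag{4.2}$$

where $L$ and $w$ are given by (3.5) with $(s,\xi)=(s_j,\xi_j)$. Since $\bar u-a=\psi^+$ there, it follows that

$$|v-\bar u|\le ch\exp(-\varepsilon|s_j|)+ch^2\quad\text{on }\operatorname{supp}e_j, \tag{4.3}$$

$$\langle v-f\rangle_j=h\Lambda(s_j,\xi_j)+O(h^2). \tag{4.4}$$

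If $x_j\notin N_3$, then $\operatorname{supp}e_j$ does not meet $N_2$. On this support $\psi$ has one sign, and (3.2) gives $v=I_h\bar u+O(h^2)$, where $I_h$ is nodal interpolation. Hence $|v-\bar u|\le|f-I_hf|+ch^2$ there. We combine this with (4.1), (4.3) and $\|f-I_hf\|_U\le ch^2$, and obtain

$$\|v-\bar u\|_{L^1(\Omega)}+\|v-\bar u\|_{L^2(\Omega\setminus N_1)}\le ch^2,\qquad\|v-\bar u\|_\infty\to0. \tag{4.5}$$

**Lemma 6** *We have $\|u_h-v\|_\infty\to0$ and*

$$\|u_h-v\|_U+\|u_h-v\|_{L^\infty(N_2)}+\|S(u_h-\bar u)\|_Y+\|f_h-f\|_\infty\le ch^2. \tag{4.6}$$

*Proof:* We first compare $v$ with $\tilde u_h=\Pi_hf$.

Let $x_j\in N_3$. By Lemma 3, the numbers $W$ and $\Lambda$ at $(s_j,\xi_j)$ are nonnegative and have product zero. Also $hW<b-a$. Thus $\Pi(a+hW-h\Lambda)=a+hW$, and (4.4) gives $|r_j(v,f)|\le ch^2$.

Let $x_j\notin N_3$. If $\psi<0$ on $\operatorname{supp}e_j$, then $r_j(I_h\bar u,f)=0$. If $\psi>0$ there, then $|r_j(I_h\bar u,f)|\le|\langle f-I_hf\rangle_j|$. In both cases

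$$|r_j(v,f)|\le|\langle f-I_hf\rangle_j|+ch^2 .$$

The residual therefore tends to zero uniformly, is $O(h^2)$ in the norm $\|\cdot\|_D$, and is $O(h^2)$ at each node in $N_3$. The set $N_2$ has positive distance from the complement of $N_3$. Hence (3.7) and Young's convolution inequality give

$$\|\tilde u_h-v\|_U+\|\tilde u_h-v\|_{L^\infty(N_2)}\le ch^2,\qquad\|\tilde u_h-v\|_\infty\to0 .$$

By (4.5), $\|\tilde u_h-\bar u\|_{L^1}\le ch^2$. By (B) and duality, $\|S(\tilde u_h-\bar u)\|_Y\le ch^2$.

Adding the variational inequalities of the projections $u_h$ and $\tilde u_h$, we find

$$0\le\nu\|u_h-\tilde u_h\|_U^2\le\nu(f_h-f,\ u_h-\tilde u_h)_U=-\big(S(u_h-\bar u),\ S(u_h-\tilde u_h)\big)_Y .$$

This implies $\|S(u_h-\bar u)\|_Y\le\|S(\tilde u_h-\bar u)\|_Y\le ch^2$. Now (B) gives $\|f_h-f\|_\infty\le ch^2$, and Lemma 5 gives $\|u_h-\tilde u_h\|_\infty\le ch^2$. □

*Proof of Theorem 1:* Take $N=N_1$. Estimate (2.4) follows from (4.6) and the homogeneity of $W$.

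If $\psi(x_j)\ge h\sigma(\xi_j)+Kh^2$, then (2.4) and (3.1) give $z_j\ge(\varepsilon K-c)h^2$. If $\psi(x_j)\le h\sigma(\xi_j)-Kh^2$, then (4.4), (4.6) and (3.1) give

$$\langle u_h-f_h\rangle_j\ge(\varepsilon K-c)h^2 .$$

When this quantity is positive, $r_j(u_h,f_h)=0$ forces $u_h(x_j)=a$. A sufficiently large $K$ therefore yields (2.5).

Outside $N$ we have $|\psi|\ge\delta$, while $u_h\to\bar u$ and $f_h\to f$ uniformly. So $z_j>0$ if $\psi(x_j)>0$. If $f(x_j)\le a-\delta$, then $\langle u_h-f_h\rangle_j>0$ and $u_h(x_j)=a$. The upper bound is treated likewise. The last assertion holds because $\sigma(\nabla\psi)$ has a positive lower bound on $N$. □

Both errors can now be expressed by sums of the form

$$\Sigma_h(F)=h^{d-1}\sum_{x_j\in N_3}F(s_j,\xi_j).$$

**Lemma 7** *We have*

$$\|u_h-\bar u\|_U^2=h^3\Sigma_h(F_1)+O(h^4),\qquad J(u_h)-J(\bar u)=\frac\nu2h^3\Sigma_h(F_1+F_2)+O(h^4).$$

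*Proof:* Split the integral $(u_h-v,\ v-\bar u)_U$ into the parts over $N_1$ and over its complement. By (4.5) and (4.6), both are $O(h^4)$. Hence $\|u_h-\bar u\|_U^2=\|v-\bar u\|_U^2+O(h^4)$.

Next insert $1=\sum e_j$. The nodes outside $N_3$ contribute $O(h^4)$ in total. For $x_j\in N_3$, (4.2) gives

$$\int(v-\bar u)^2e_j\,dx=h^{d+2}F_1(s_j,\xi_j)+O\big(h^{d+3}\exp(-\varepsilon|s_j|)+h^{d+4}\big).$$

Summation and (4.1) prove the first formula.

Since $J$ is quadratic and $\bar p+\nu\bar u=\nu(\bar u-f)$,

$$J(u_h)-J(\bar u)=\nu\int_\Omega\psi^-|u_h-\bar u|\,dx+\frac\nu2\|u_h-\bar u\|_U^2+\frac12\|S(u_h-\bar u)\|_Y^2 .$$

The last term is $O(h^4)$. By Theorem 1, $\psi^-|u_h-\bar u|$ vanishes outside the cells that meet $\Gamma$, and so does $\psi^-|v-\bar u|$. These cells have total volume $O(h)$, and $\psi^-=O(h)$ on them. Replacing $u_h$ by $v$ therefore costs $O(h^4)$. Finally, (4.2) gives

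$$2\int\psi^-|v-\bar u|\,e_j\,dx=h^{d+2}F_2(s_j,\xi_j)+O(h^{d+3}).$$

Both the integral and $F_2(s_j,\xi_j)$ vanish unless $|s_j|\le c$. Summation completes the proof. □

For $d\ge2$ the sums are evaluated by a version of Weyl's equidistribution argument.

**Lemma 8** *Let $d\ge2$ and let (C) hold. If $F$ is continuous and $|F(s,\xi)|\le c\exp(-\varepsilon|s|)$ for bounded $\xi$, then*

$$\Sigma_h(F)\to\int_\Gamma\frac1{|\nabla\psi|}\int_{\mathbb R}F(s,\nabla\psi)\,ds\,dA .$$

*Proof:* By (4.1) we may assume that $F$ has bounded support in $s$. Using a partition of unity, we may insert a continuous cutoff $\chi(x_j)$. After renumbering the coordinates, we may assume that $\Gamma$ is a $C^2$ graph $x_d=\phi(x')$ near $\operatorname{supp}\chi$, with $\partial_d\psi\neq0$.

Write $j=(j',j_d)$, $x'=hj'$ and $\xi=\nabla\psi(x',\phi(x'))$. Each column $j'$ contains a bounded number of contributing nodes. At these nodes,

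$$s_j=\xi_d\big(j_d-\phi(x')/h\big)+O(h),\qquad \xi_j=\xi+O(h).$$

Up to $o(1)$, the sum is therefore $h^{d-1}\sum_{j'}\Phi(hj',\phi(hj')/h)$, where

$$\Phi(x',t)=\chi(x',\phi(x'))\sum_{l\in\mathbb Z}F\big(\xi_d(l-t),\xi\big).$$

This function is continuous, compactly supported in $x'$, and $1$-periodic in $t$. By uniform approximation with Fejér means, it suffices to treat its Fourier terms $A_l(x')\exp(2\pi\mathrm ilt)$.

The term $l=0$ is a Riemann sum. Since $A_0=\chi|\xi_d|^{-1}\int F\,ds$ and $dx'/|\xi_d|=dA/|\xi|$, it has the asserted limit.

For $l\ne0$, group the indices $j'$ into cubes of side $M$. On each cube, $\phi(hj')/h$ is affine up to $O(M^2h)$. The upper limit of the modulus of the sum is thus at most

$$\int|A_l(x')|\,\Big|M^{1-d}\sum_{k\in\{0,\dots,M-1\}^{d-1}}\exp\big(2\pi\mathrm il\,k\cdot\nabla\phi(x')\big)\Big|\,dx' .$$

As $M\to\infty$, the integrand tends to zero unless $l\nabla\phi(x')\in\mathbb Z^{d-1}$. By (C), this happens only on a null set. Dominated convergence finishes the proof. □

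*Proof of Theorem 2:* Lemmas 4, 7 and 8 give (2.6) and (2.7), because $\beta$ and $\gamma$ are even and homogeneous of degree three.

Fix $\tau>0$. By Theorem 1, for small $h$ the nodes counted in (2.8) include those with $0<s_j\le\sigma(\xi_j)-\tau$. They are included among those with $0<s_j<\sigma(\xi_j)+\tau$. Bound the first indicator function from below and the second from above by continuous functions, with bounded support in $s$ and integral $\sigma(\xi)+O(\tau)$. Apply Lemma 8 and let $\tau\to0$. □

*Proof of Theorem 3:* Fix $\alpha\in\Gamma$ and write $\theta=\theta_\alpha$. By reflection we may assume $\xi=\psi'(\alpha)>0$. The nodes near $\alpha$ are $\alpha+h(l-\theta)$ with $l\in\mathbb Z$. At these nodes,

$$s_j=\xi(l-\theta)+O\big(h(1+l^2)\big),\qquad\xi_j=\xi+O\big(h(1+|l|)\big),\qquad|s_j|\ge\varepsilon|l-\theta| .$$

By (3.6) and homogeneity, $\alpha$ contributes $\xi^2\sum_{l\in\mathbb Z}F_i(l-\theta,1)+O(h)$ to $\Sigma_h(F_i)$.

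Let $L(y)=y-\theta$, and let $w$ be piecewise linear with $w(l)=W(l-\theta,1)$. Since $\sigma(1)=\sigma_1$, Lemma 3 shows that $w(l)=0$ for $l\le0$ and that the multiplier vanishes for $l\ge1$. So $\zeta_l=w(l)-L(l)$ is bounded for $l\ge0$ and satisfies

$$\zeta_0=\theta,\qquad\zeta_{l-1}+4\zeta_l+\zeta_{l+1}=0\quad(l\ge1).$$

Hence $\zeta_l=\theta(-q)^l$, and

$$\int_0^\infty(w-L)^2dy=\frac{\theta^2(1-q+q^2)}{3(1-q^2)}=\frac{\theta^2}{2\sqrt3}.$$

Because the translates of $e$ sum to one, we obtain for either sign of $\theta$

$$\sum_l(F_1+F_2)(l-\theta,1)=\int_{\mathbb R}\big((w-L)^2-(L^-)^2\big)dy=\frac{\theta^2}{2\sqrt3}-\frac{\theta^3}3=\Psi_J(\theta).$$

On $[0,1]$ we have $w(y)=(1-(1+q)\theta)\,y$. Therefore

$$\sum_lF_2(l-\theta,1)=2\int_{\mathbb R}L^-w\,dy=\frac{(\theta^+)^3}3\big(1-(1+q)\theta\big)=\Psi_J(\theta)-\Psi(\theta).$$

Lemma 7 now gives both assertions. □

**Remark 3** Suppose that the state equation is discretized too, and that the discrete adjoint state satisfies $\|p_h-\bar p\|_\infty\le\epsilon_h=o(h)$. We still have $u_h=\Pi_h(-p_h/\nu)$, so Lemma 5 gives $\|u_h-\Pi_hf\|_\infty\le c\epsilon_h$. The proofs then yield Theorem 1 with $h^2+\epsilon_h$ in place of $h^2$. Under (C), the limit (2.8) persists, and so does (2.6) if $\epsilon_h=o(h^{3/2})$. We make no such claim for the optimal value.

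## 5 Numerical tests

We compare Theorem 3 with the values published in [12]. No new discrete problems were solved.

In Test 2 of that paper, the state equation is $\dot y=y+u$ with $y(0)=0$. The bounds are $\pm1$ and $T=1+\ln2$. One has $f(t)=\exp(T-t)-1$, and (A) and (B) hold. The only switching point is $\alpha=1$, with $\psi'(\alpha)=2$. The theorem gives

$$n^3\|u_h-\bar u\|_U^2=4T^3\,\Psi(\theta)+O(h),\qquad\theta\equiv n/T\pmod 1 .$$

| $n$ | $\theta$ | $2T^{3/2}\sqrt{\Psi(\theta)}$ | $n^{3/2}\Vert u_h-\bar u\Vert_U$ in [12] |
|---:|---:|---:|---:|
| 8 | 0.7249 | 0.530 | 0.481 |
| 16 | 0.4499 | 0.540 | 0.544 |
| 32 | −0.1003 | 0.251 | 0.267 |
| 64 | −0.2006 | 0.527 | 0.538 |
| 128 | 0.5989 | 0.534 | 0.534 |
| 256 | 0.1977 | 0.363 | 0.362 |

The formula follows the irregular pattern and contains no fitted parameter.

It also gives the full range of the oscillation. The minimum of $\Psi$ is $\Psi(0)=0$. Its only interior local maximum is $\Psi(1/2)\approx0.01525$, and at both ends of $[-\sigma_1,1-\sigma_1]$ it equals $1/(36\sqrt3)\approx0.01604$. Since $T$ is irrational, the values of $\theta$ are dense in this interval. The limit points of $n^{3/2}\|u_h-\bar u\|_U$ therefore fill exactly the interval

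$$\big[\,0,\ 2T^{3/2}(36\sqrt3)^{-1/2}\,\big]\approx[0,\ 0.558].$$

In Test 3 of [12] the switching point is a node. Then $\theta=0$, and Theorem 3 gives the quadratic order observed there.
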